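\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sU}{\mathsf{U}}

\title{Gradient Accumulation in Unrolled Sinkhorn Layers:\\ A Sharp Bound Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation through a Sinkhorn layer adds one term to the score gradient for every row or column normalization. The usual way to bound this sum is to show that old terms are forgotten, but large scores can make forgetting arbitrarily slow. We ask whether the sum can then grow without bound, and prove that it cannot. For every mask and all positive marginals, the map from scores to the logarithm of the $K$-step plan is Lipschitz in the maximum norm, with a constant independent of the depth, the scores, the initialization and the mask. For uniform marginals on $m,n\ge3$ rows and columns, the best constant has order exactly $\log\binom{m+n}{n}$. Unrolled layers are nevertheless more sensitive than their limits. With three columns the constant has order $\log m$, although the converged layer has constant at most six. For $n\times n$ doubly stochastic attention, the worst relative $\ell_1$ sensitivity of the plan has order $n$, although it is at most one at convergence. The upper bound rests on an exact out-of-equilibrium inequality: the geometric mean of two adjoints one cycle apart, suitably normalized, is superharmonic. The matching lower bound comes from an explicit gradient pump.
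\end{abstract}

\section{Introduction}

A Sinkhorn layer exponentiates a score matrix and then rescales its rows and columns in turn \citep{sinkhorn1967,cuturi2013,sander2022}. In training, the iteration is often stopped after $K$ steps and differentiated as it stands. Every step reads the same scores, so the score gradient is a sum of $K$ terms, each carried through a product of Markov kernels.

\citet{forde2026support} bounds sums of this kind by Dobrushin coefficients, and characterizes the masks and marginals whose fixed-point kernel contracts uniformly over all scores. That condition is restrictive. For a square layer with uniform marginals, every vertex of the transportation polytope is a multiple of a permutation matrix, so the condition fails for every feasible mask with $n\ge2$. The only score-uniform estimate left is then linear in $K$. This raises a question: \emph{when mixing fails, do the terms actually accumulate?}

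There is a reason to expect that they might. Before convergence the kernels change from step to step, and a Markov chain with changing rates can drive a persistent current around a cycle. The score gradient of a potential is exactly such an accumulated current. We show that Sinkhorn iterations do pump in this way, but only by a bounded amount. Pumping uses up the disagreement between the current and the prescribed marginals, and the supply of disagreement does not depend on the scores. Table~\ref{tab:results} lists the resulting orders.

\begin{table}[ht]
\centering\small
\caption{\textbf{Worst-case response to a score perturbation with $\|\dot S\|_\infty\le1$.} Marginals are uniform and $m\ge n\ge3$. The worst case is taken over masks, scores and, in the last column, depths.}
\label{tab:results}
\begin{tabular}{@{}lcc@{}}
\toprule
Quantity & Converged layer (classical) & Unrolled layer (this paper)\\
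\midrule
$\max_{ij}|\dot P_{ij}|/P_{ij}$ & at most $2n$ & $\Theta\bigl(n\log(2m/n)\bigr)$\\
$\|\dot P\|_1/\|P\|_1$ when $m=n$ & at most $1$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A bound uniform in depth and scores (Section~\ref{sec:upper}).} We bound the score Jacobian of every Sinkhorn iterate by an explicit function of the marginals. Neither contraction, connectivity nor feasibility is assumed.
\item \textbf{Transient amplification (Section~\ref{sec:transient}).} An unrolled doubly stochastic layer can be more sensitive than every converged layer by a factor of order $n$, and by no more.
\item \textbf{The sharp order (Section~\ref{sec:pump}).} We construct scores for which the gradient gains order $n$ each time certain column loads double. This matches the upper bound for uniform marginals and all $m,n\ge3$.
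\end{enumerate}

\paragraph{Scope.}
We study the standard alternating iteration, with one mask and one score matrix shared by all steps. Derivatives are taken with respect to the scores, and the marginals are held fixed. No statement relies on numerical evidence.

\paragraph{Relation to prior work.}
The closest estimate is the unrolled tail bound of \citet{forde2026support}, which is motivated by the stopped-gradient refinement scheme of \citet{forde2026blockwise}. On a full mask, Hilbert-metric contraction \citep{franklin1989} gives depth-uniform bounds that are exponential in the score range. \citet{pauwels2023} prove that unrolled derivatives converge to the implicit derivative studied by \citet{eisenberger2022}, with constants that are locally uniform in the data. \citet{deligiannidis2024} prove depth-uniform stability with respect to the marginals, with a constant exponential in the cost. We know of no earlier bound that is uniform in both depth and scores, even for fixed $m$ and $n$. Transient growth of unrolled Jacobians was studied for quadratic optimization by \citet{scieur2022}.

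Several of our tools have precedents. At a fixed point, score-uniform bounds follow from the geometry of weighted least squares \citep{bental1990}. Orthogonal projections onto finitely many affine subspaces have bounded orbits \citep{meshulam1996}; the linearized Sinkhorn steps are projections too, but their inner product changes at every step. Our pair functional adapts the order-based Lyapunov arguments used for averaging systems \citep{chazelle2011,hendrickx2013}. \citet{brossard2018} apply products of stochastic matrices to the convergence of the Sinkhorn iterates themselves. The picture of a current driven by changing rates comes from stochastic pumps \citep{rahav2008}. Our pump operates in the piecewise linear low-temperature regime identified by \citet{wang2026}, building on \citet{baradat2024}; we include a short proof of the version that we need.

\section{How Score Gradients Accumulate}
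\label{sec:calculus}

Fix a mask $\Omega\subseteq[m]\times[n]$, viewed as a bipartite graph, and marginals $a\in\mathbb R^m$, $b\in\mathbb R^n$. Given scores $S\in\mathbb R^\Omega$, put $P^0=e^S$ entrywise on $\Omega$. For $t\ge1$, obtain $P^t$ from $P^{t-1}$ by rescaling the rows to sums $a$ if $t$ is odd, and the columns to sums $b$ if $t$ is even. Depth is thus counted in half-steps. A fixed initial potential only shifts $S$, so warm starts and stopped-gradient tails are included.

\begin{assumption}[Standing conventions]
\label{ass:standing}
The mask has no empty row or column, the marginals are positive, and $\min_i a_i=\min_j b_j=1$.
\end{assumption}

The last condition costs nothing. Multiplying $a$ or $b$ by a constant multiplies each $P^t$ by a constant independent of $S$. In particular, the two total masses need not agree, and uniform marginals become all-ones vectors.

Dots denote derivatives in a direction $\dot S$, and $\oslash$ denotes entrywise division. Norms of matrices are entrywise. The object of this paper is
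\[
\Lambda(a,b;\Omega)=\sup_{K\ge1}\ \sup_{S}\ \sup_{\|\dot S\|_\infty\le1}\|\dot P^K\oslash P^K\|_\infty ,
\]
the best Lipschitz constant shared by all the maps $S\mapsto\log P^K$. We write $\Lambda_{m,n}$ for its value on the full mask with uniform marginals.

Let $V_t$ be the set of rows for odd $t$ and the set of columns for even $t$. Write $\alpha(x)\ge1$ for the prescribed marginal, or \emph{budget}, of a vertex $x$. For $x\in V_t$ and an edge $e=\{x,y\}$, define the \emph{load} and the half-step kernel by
\[
\ell_t(x)=\sum_{e'\ni x}P^{t-1}_{e'},
\qquad
A_t(e)=A_t(x,y)=\frac{P^{t-1}_e}{\ell_t(x)}=\frac{P^t_e}{\alpha(x)} .
\]
Then $A_t$ is a Markov kernel from $V_t$ to the other side $V_{t-1}=V_{t+1}$. The potentials are $\phi_0=0$ and
\[
\phi_t(x)=\log\alpha(x)-\log\sum_{y\sim x}\exp\bigl(S_{xy}+\phi_{t-1}(y)\bigr),
\qquad\text{so that}\qquad
\log P^t_{xy}=S_{xy}+\phi_t(x)+\phi_{t-1}(y).
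\]
Given a probability vector $p_K$ on $V_K$, define the adjoint distributions and their edge measures by
\begin{equation}
\label{eq:adjoint}
p_{t-1}=p_tA_t,\qquad F_t(e)=p_t(x)A_t(e)\quad(x\in V_t,\ e\ni x),\qquad 1\le t\le K .
\end{equation}
Each $F_t$ is a probability measure on $\Omega$ with marginals $p_t$ and $p_{t-1}$.

\begin{proposition}[The score gradient is an accumulated current]
\label{prop:current}
We have $\nabla_S\langle p_K,\phi_K\rangle=(-1)^{K+1}\sum_{t=1}^K(-1)^tF_t$.
\end{proposition}

This is the half-step form of the reverse-mode equations in \citet{forde2026support}. The alternating sum counts the expected signed crossings of each edge by the backward chain. The triangle inequality bounds its $\ell_1$ norm by $K$. For comparison, we record the classical bounds at convergence.

\begin{proposition}[Converged layers]
\label{prop:converged}
Suppose that $a$ and $b$, rescaled to equal mass, admit a plan that is positive exactly on $\Omega$. Then the limiting plan $P$ satisfies
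\[
\|\dot P\|_1\le\|P\|_1\|\dot S\|_\infty,
\qquad
\|\dot P\oslash P\|_\infty\le2\min\{m,n\}\,\|\dot S\|_\infty .
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:calculus}.

\section{From Marginal Budgets to a Depth-Uniform Bound}
\label{sec:upper}

For $u,v>0$, define
\[
J(u,v)=u\log\frac{u+v}{u}+v\log\frac{u+v}{v},
\qquad
\mu(u,v)=\sqrt{uv},
\qquad
\beta(u,v)=\frac{uv}{u+v}.
\]
These functions are symmetric, concave and homogeneous of degree one, and therefore superadditive. Put $J_*=J\bigl(\sum_ia_i,\sum_jb_j\bigr)$. For marginals given as probability vectors, this is $J(1/a_{\min},1/b_{\min})$.

\begin{theorem}[Unrolled score gradients are uniformly bounded]
\label{thm:upper}
Under Assumption~\ref{ass:standing}, for all scores $S$, depths $K$ and probability vectors $p_K$,
\[
\Bigl\|\sum_{t=1}^K(-1)^tF_t\Bigr\|_1\le385\,J_* .
\]
Consequently $\|\dot\phi_K\|_\infty\le385J_*\|\dot S\|_\infty$ and $\Lambda(a,b;\Omega)\le800J_*$.
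\end{theorem}

Integrating the last bound along a segment, or transposing it, gives the following.

\begin{corollary}[Finite perturbations and losses]
For all $K$, all scores $S,S'$ and every differentiable loss $\mathcal L$,
\[
\|\log P^K(S)-\log P^K(S')\|_\infty\le800J_*\|S-S'\|_\infty,
\qquad
\|\nabla_S\,\mathcal L(P^K)\|_1\le800J_*\,\|P^K\odot\nabla\mathcal L(P^K)\|_1 .
\]
\end{corollary}

The proof uses four lemmas, which we now state. Throughout this section $K\ge4$ and $p_K>0$; the remaining cases follow from the triangle inequality and continuity. Complete proofs are in Appendix~\ref{app:upper}.

\subsection{A Finite Supply of Marginal Disagreement}

For $x\in V_t$, let $w_t(x)=(\alpha(x),\ell_t(x))$, and abbreviate $\mu_t(x)=\mu(w_t(x))$ and $\beta_t(x)=\beta(w_t(x))$. For $t\ge3$ and $e=\{x,y\}$, let $w_t(e)=(P^{t-2}_e,P^{t-1}_e)$. The definitions give
\begin{equation}
\label{eq:split}
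w_t(x)=\sum_{e\ni x}w_t(e),
\qquad
w_t(e)=\bigl(\alpha(x)A_{t-2}(e),\,\ell_t(x)A_t(e)\bigr)=A_{t-1}(e)\,\bigl(\ell_{t-1}(y),\,\alpha(y)\bigr).
\end{equation}
So a half-step splits each vector $w_{t-1}(y)$ among its edges, swaps the two coordinates, and adds the pieces at the other endpoints. Define
\[
\Delta_t(x)=J(w_t(x))-\sum_{e\ni x}J(w_t(e)),
\qquad
d_t(e)=\beta_t(x)\Bigl(\sqrt{A_t(e)}-\sqrt{A_{t-2}(e)}\Bigr)^2 .
\]

\begin{lemma}[Kernel changes have bounded total cost]
\label{lem:budget}
For $t\ge3$ we have $\sum_{e\ni x}d_t(e)\le\Delta_t(x)$. Moreover $\sum_{t\ge3}\sum_{x\in V_t}\Delta_t(x)\le J_*$.
\end{lemma}

This is data processing for a weighted Jensen--Shannon divergence. An entropy estimate transfers it to the adjoints. Write $H^2(F,F')=\sum_e(\sqrt{F(e)}-\sqrt{F'(e)})^2$.

\begin{lemma}[Second-order variation]
\label{lem:energy}
$\sum_{t=3}^{K-1}H^2(F_t,F_{t-2})\le348J_*$.
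\end{lemma}

\subsection{The Geometric Mean of Two Adjoints}

A bound on squared increments does not rule out a slow, persistent current. To do that we need a monotone quantity. Define
\[
z_t=\frac{\sqrt{p_t\,p_{t-2}}}{\mu_t}\quad(2\le t\le K),
\qquad
Z_t=\sqrt{F_tF_{t-2}}\quad(3\le t\le K).
\]

\begin{lemma}[Superharmonicity out of equilibrium]
\label{lem:super}
We have $\sum_x\mu_t(x)z_t(x)\le1$ for $2\le t\le K$. For $2\le t\le K-1$, $x\in V_t$ and $e=\{x,y\}$,
\[
Z_{t+1}(e)=\mu_t(x)A_t(e)z_{t+1}(y),
\qquad
z_t(x)\ge(A_tz_{t+1})(x).
\]
\end{lemma}

It follows that $\min\{z_t(x),z_t(x')\}$ is superharmonic for two independent copies of the chain. The minimum has a corner on the diagonal, so its Jensen gap at $x=x'$ is of first order in the increments of $z$. Weighting the pairs suitably yields the main estimate.

\begin{lemma}[First-order variation]
\label{lem:first}
We have
\begin{align}
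\sum_{t=2}^{K-1}\sum_{x\in V_t}\beta_t(x)\mu_t(x)\sum_yA_t(x,y)\,|z_{t+1}(y)-z_t(x)|&\le8J_*,\label{eq:zvar}\\
\sum_{t=3}^{K}\sum_{x\in V_t}\beta_t(x)\mu_t(x)z_t(x)\sum_{e\ni x}|A_t(e)-A_{t-2}(e)|&\le36J_* .\label{eq:Avar}
\end{align}
\end{lemma}

\begin{proof}[Proof sketch for Theorem~\ref{thm:upper}]
Lemma~\ref{lem:energy} lets us replace $F_t$ by $Z_t$ in the alternating sum. Lemma~\ref{lem:first} bounds $\sum_t\|\chi_t(Z_{t+1}-Z_t)\|_1$, where $\chi_t=P^{t-1}/(P^{t-1}+P^t)$. A single weight $\chi_t$ may be tiny, but $\chi_t+\chi_{t-1}=1$ up to an error that the same lemmas control. Summation by parts completes the argument.
\end{proof}

\section{Sharpness: Amplification and Pumping}
\label{sec:lower}

This section uses uniform marginals. The constructions are sparse, and they transfer to the full mask by making all other scores very negative. The phenomena therefore occur for strictly feasible layers. Proofs are in Appendix~\ref{app:lower}.

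\subsection{Transient Amplification}
\label{sec:transient}

\begin{theorem}[A factor of $n$ before convergence]
\label{thm:transient}
There is an absolute constant $c>0$ such that, on the full $n\times n$ mask with uniform marginals and $n\ge2$,
\[
cn\le\sup_{K,\ S,\ \|\dot S\|_\infty\le1}\frac{\|\dot P^K\|_1}{\|P^K\|_1}\le1110\,n .
\]
\end{theorem}

Unit score changes along a ring of columns shift their potentials by order $n$. Later, a constant fraction of all rows moves onto that ring. While the move is in progress, the plan responds to the whole shift.

\subsection{A Gradient Pump}
\label{sec:pump}

In a rectangular layer, shifts of order $n$ can be stored and added up. We use three chains $\sO,\sW,\sU$ of $k$ columns each, and schedule rows to move along $\sO\to\sW\to\sU$. Table~\ref{tab:round} shows one round. The second event separates the sensitivities of $\sW$ and $\sU$ by $k$, and the two chains share that displacement almost equally. The fourth event closes the gap, but now the lighter chain $\sU$ moves further. Both chains end the round displaced by at least $0.08k$, and their loads have roughly doubled.

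\begin{table}[ht]
\centering\small
\caption{\textbf{One round of the pump.} Both loads start at $c$. Here $c'=c+1/k$ and $q\ge c'$.}
\label{tab:round}
\begin{tabular}{@{}clcc@{}}
\toprule
Event & Rows that move & Load per column of $\sW$ & Load per column of $\sU$\\
\midrule
1 & two rows, $\sO_1\to\sW_1$ & $c+2/k$ & $c$\\
2 & one of them, $\sW_1\to\sU_k$ & $c'$ & $c'$\\
3 & $2q$ rows for each $j$, $\sO_j\to\sW_j$ & $c'+2q$ & $c'$\\
4 & half of them, $\sW_j\to\sU_j$ & $c'+q$ & $c'+q$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[The pump]
\label{prop:pump}
For all integers $k,N\ge1$ there is a mask with $3k$ columns and at most $ke^{810N}$ rows for which uniform marginals give $\Lambda\ge(0.06N-1)k/2$. The bound persists when equally many rows of degree one are attached to each column of $\sO$.
\end{proposition}

\begin{theorem}[Sharp order]
\label{thm:sharp}
There are absolute constants $c,C>0$ such that, for all $m,n\ge3$,
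\[
c\log\binom{m+n}{n}\le\Lambda_{m,n}\le C\log\binom{m+n}{n}.
\]
\end{theorem}

In particular $\Lambda_{m,3}$ has order $\log m$. Thus, in contrast with Proposition~\ref{prop:converged}, no bound for unrolled layers can depend on $\min\{m,n\}$ alone. Three columns are needed for this effect, since $\Lambda_{m,2}\le8$ (Proposition~\ref{prop:two} in Appendix~\ref{app:calculus}).

\section{Limitations and Conclusion}

\paragraph{Limitations.}
First, the constants are not optimized. At small depth the elementary bound $\|\dot P^K\oslash P^K\|_\infty\le2K\|\dot S\|_\infty$ is better, and our lower bounds use large scores and depths. Second, we prove sharpness for uniform marginals and the worst mask; particular masks or marginals can have much smaller constants. Third, we determine the relative $\ell_1$ sensitivity only for square layers. Finally, the proof uses that consecutive plans are rescalings of one another, so it does not cover schedules whose scores or masks change between steps.

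\paragraph{Conclusion.}
Mixing determines how quickly a Sinkhorn layer forgets an adjoint, but it is not needed to keep score gradients bounded. The marginals alone limit how much gradient the iteration can accumulate. For uniform marginals that limit has order $\log\binom{m+n}{n}$, which can exceed the converged sensitivity by an arbitrarily large factor.

\appendix

\section{Proofs for Section~\ref{sec:calculus}}
\label{app:calculus}

\begin{proof}[Proof of Proposition~\ref{prop:current}]
Differentiation gives $\dot\phi_t(x)=-\sum_yA_t(x,y)(\dot S_{xy}+\dot\phi_{t-1}(y))$. Hence $\langle p_t,\dot\phi_t\rangle=-\langle F_t,\dot S\rangle-\langle p_{t-1},\dot\phi_{t-1}\rangle$. Iterate down to $\dot\phi_0=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converged}]
Write $P_{ij}=\exp(S_{ij}+u_i+v_j)$. The matrix $\dot P$ has zero row and column sums. These equations say that $\dot P\oslash P$ is the residual in the $P$-weighted least-squares fit of $\dot S$ by matrices of the form $f_i+g_j$. Its $L^2(P)$ norm is therefore at most that of $\dot S$, and Cauchy--Schwarz gives the first bound.

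Fix one potential in each connected component. By Cramer's rule and the Cauchy--Binet formula, the least-squares fit is a convex combination of the fits that are exact on a maximal spanning forest \citep{bental1990}. Each entry of the residual of such a fit is either zero or a signed sum of $\dot S$ around a cycle. A cycle has at most $2\min\{m,n\}$ edges.
\end{proof}

\begin{proposition}[Two columns]
\label{prop:two}
If $n=2$, then $\Lambda(a,b;\Omega)\le8$.
\end{proposition}

\begin{proof}
Let $\|\dot S\|_\infty\le1$. At an odd step $t$, write $R=A_t$, let $c_1,c_2$ be the column sums of $P^t$, and put $D=\dot\phi_{t-1}(1)-\dot\phi_{t-1}(2)$. For rows with two edges, put $\sigma_i=\dot S_{i1}-\dot S_{i2}$. Then $\dot c_1=-\dot c_2=\sum_ia_iR_{i1}R_{i2}(D+\sigma_i)$, and the next value of $D$ is $D-\dot c_1/\beta(c_1,c_2)$. Superadditivity gives $\sum_ia_iR_{i1}R_{i2}\le\beta(c_1,c_2)$. The next value is thus a convex combination of $D$ and the numbers $-\sigma_i$, so $|D|\le2$ always. Hence $\|\dot P^t\oslash P^t\|_\infty\le4$ for odd $t$. One further normalization at most doubles this norm.
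\end{proof}

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

For $t\ge2$, the vector $\sum_xw_t(x)$ equals $(\sum_ia_i,\sum_jb_j)$ up to order. Also $J(u,v)\ge2\log2\cdot\min\{u,v\}$. Hence, for $t\ge2$,
\begin{equation}
\label{eq:mass}
\sum_xJ(w_t(x))\le J_*,
\qquad
\sum_x\beta_t(x)\le\sum_x\min\{\alpha(x),\ell_t(x)\}\le J_*,
\qquad
J_*\ge2\log2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Fix $x\in V_t$. Write $(\alpha,\ell)=w_t(x)$, $q=A_{t-2}(x,\cdot)$, $q'=A_t(x,\cdot)$ and $\bar q=(\alpha q+\ell q')/(\alpha+\ell)$. By \eqref{eq:split},
\[
\Delta_t(x)=\alpha\,\KL(q\|\bar q)+\ell\,\KL(q'\|\bar q)
\ge\alpha H^2(q,\bar q)+\ell H^2(q',\bar q)
\ge\frac{\alpha\ell}{\alpha+\ell}H^2(q,q').
\]
We used $\KL\ge H^2$, then the triangle inequality for $H$ and Cauchy--Schwarz. This is the first claim. The last expression in \eqref{eq:split} gives
\[
\sum_x\Delta_t(x)=\sum_xJ(w_t(x))-\sum_yJ(w_{t-1}(y)).
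\]
Sum over $t\ge3$ and use \eqref{eq:mass}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $1\le t\le K-1$. Since $p_{t+1}\le1\le\alpha$, we have $p_t=p_{t+1}A_{t+1}\le\alpha A_{t+1}=\ell_{t+2}$. Also $p_t\le\alpha$, and $\beta(u,v)\ge\frac12\min\{u,v\}$. Therefore
\begin{equation}
\label{eq:density}
h_t:=p_t/\beta_{t+2}\le2 .
\end{equation}
Put $\mathcal E_t=\sum_xp_t(x)\log h_t(x)$. Then $\mathcal E_{K-1}\le\log2$, while Jensen's inequality and \eqref{eq:mass} give $\mathcal E_1\ge-\log J_*$. So $\mathcal E_{K-1}-\mathcal E_1\le\log(2J_*)\le J_*$.

Now fix $2\le t\le K-1$. On an edge $e=\{x,y\}$ with $x\in V_t$, abbreviate
\begin{gather*}
h=h_t(x),\qquad h'=h_{t-1}(y),\qquad B=\beta_{t+2}(x)A_t(e),\qquad B'=\beta_{t+1}(y)A_{t+1}(e),\\
\delta=|\sqrt h-\sqrt{h'}|,\qquad \epsilon=|\sqrt B-\sqrt{B'}|.
\end{gather*}
Then $Bh=F_t(e)$ and $\sum_eBh=\sum_eB'h'=1$. We need two facts about $B$ and $B'$.

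First, $B=P^tP^{t+1}/(P^{t+1}+P^{t+2})$ and $B'=P^tP^{t+1}/(P^t+P^{t+1})$ on the edge $e$. Hence
\begin{align}
\epsilon^2&=\frac{P^t}{P^t+P^{t+1}}\cdot\frac{P^{t+1}}{P^{t+1}+P^{t+2}}\Bigl(\sqrt{P^{t+1}+P^{t+2}}-\sqrt{P^{t+1}+P^t}\Bigr)^2\notag\\
&\le\frac{P^{t+1}}{P^{t+1}+P^{t+2}}\Bigl(\sqrt{P^{t+2}}-\sqrt{P^t}\Bigr)^2=d_{t+2}(e).\label{eq:eps}
\end{align}
Second, $B'=\beta(w_{t+2}(e))$. By superadditivity, $\gamma_t(x):=\sum_{e\ni x}(B-B')\ge0$. The totals $\sum_x\gamma_t(x)=\sum_x\beta_{t+2}(x)-\sum_y\beta_{t+1}(y)$ telescope, so $\sum_{t,x}\gamma_t(x)\le J_*$.

The marginals of $F_t$ are $p_t$ and $p_{t-1}$, and $h\log(h/h')\ge\delta^2+h-h'$. Thus
\begin{align*}
\mathcal E_t-\mathcal E_{t-1}=\sum_eBh\log\frac h{h'}
&\ge\sum_eB\delta^2+\sum_eB(h-h')\\
&=\sum_eB\delta^2+\sum_e(B-B')(h-h')-\sum_xh_t(x)\gamma_t(x).
\end{align*}
We have $|B-B'|\le2\sqrt B\,\epsilon+\epsilon^2$, and $|h-h'|\le\min\{2,2\sqrt2\,\delta\}$ by \eqref{eq:density}. Therefore
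\[
|B-B'|\,|h-h'|\le4\sqrt2\,\sqrt B\,\delta\epsilon+2\epsilon^2\le\tfrac12B\delta^2+18\epsilon^2 .
\]
Summing over $t$, and using \eqref{eq:eps} and Lemma~\ref{lem:budget}, gives $\frac12\sum_{t,e}B\delta^2\le(1+18+2)J_*$.

Finally, $F_{t-1}(e)=h'\beta_{t+1}(y)A_{t-1}(e)$, so
\[
\bigl|\sqrt{F_t(e)}-\sqrt{F_{t-1}(e)}\bigr|\le\sqrt B\,\delta+\sqrt2\,\epsilon+\sqrt{2d_{t+1}(e)} .
\]
Minkowski's inequality gives $\sum_{t=2}^{K-1}H^2(F_t,F_{t-1})\le(\sqrt{42}+2\sqrt2)^2J_*\le87J_*$. The lemma follows from $H^2(F_t,F_{t-2})\le2H^2(F_t,F_{t-1})+2H^2(F_{t-1},F_{t-2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
The first claim is Cauchy--Schwarz. Since $y\in V_{t+1}=V_{t-1}$, we can write
\[
F_{t+1}(e)=\frac{p_{t+1}(y)}{\ell_{t+1}(y)}P^t_e,
\qquad
F_{t-1}(e)=\frac{p_{t-1}(y)}{\alpha(y)}P^{t-1}_e .
\]
Together with $\sqrt{P^t_eP^{t-1}_e}=\mu_t(x)A_t(e)$, this gives the formula for $Z_{t+1}$. The marginals of $F_{t+1}$ and $F_{t-1}$ at $x$ are $p_t(x)$ and $p_{t-2}(x)$. By Cauchy--Schwarz,
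\[
\mu_t(x)(A_tz_{t+1})(x)=\sum_{e\ni x}\sqrt{F_{t+1}(e)F_{t-1}(e)}\le\sqrt{p_t(x)p_{t-2}(x)}=\mu_t(x)z_t(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
\emph{Step 1: a balance identity for pairs.}
For $x,x'\in V_t$, put $\omega_t(x,x')=\min\{z_t(x),z_t(x')\}$. For $2\le t\le K-1$, put
\[
\zeta_t(x,x')=\omega_t(x,x')-\sum_{y,y'}A_t(x,y)A_t(x',y')\,\omega_{t+1}(y,y').
\]
Lemma~\ref{lem:super} gives $\zeta_t\ge0$. Let $Y,Y'$ be independent copies of $z_{t+1}(y)$, with $y$ drawn from $A_t(x,\cdot)$. Since $z_t(x)\ge\mathbb EY$ and $\mathbb E|Y-Y'|\ge\mathbb E|Y-\mathbb EY|$,
\begin{equation}
\label{eq:diag}
\zeta_t(x,x)=z_t(x)-\mathbb EY+\tfrac12\mathbb E|Y-Y'|\ge\tfrac12\mathbb E|Y-z_t(x)| .
\end{equation}

Let $G(w,w')\ge0$ be a function of two vectors in $\mathbb R_{>0}^2$. Suppose that it is homogeneous of degree one in each argument, and unchanged when the coordinates of either argument are swapped. Put
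\[
G_t(x,x')=G(w_t(x),w_t(x')),
\qquad
\Gamma^G_t(x,x')=G_t(x,x')-\sum_{e\ni x}\sum_{e'\ni x'}G(w_t(e),w_t(e')).
\]
By \eqref{eq:split}, $(G_{t+1}-\Gamma^G_{t+1})(y,y')=\sum_{x,x'}G_t(x,x')A_t(x,y)A_t(x',y')$. Writing $\langle\cdot,\cdot\rangle$ for the sum over ordered pairs, we get $\langle G_{t+1}-\Gamma^G_{t+1},\omega_{t+1}\rangle=\langle G_t,\omega_t-\zeta_t\rangle$. Summing over $t$ gives
\begin{equation}
\label{eq:balance}
\sum_{t=3}^K\langle\Gamma^G_t,\omega_t\rangle-\sum_{t=2}^{K-1}\langle G_t,\zeta_t\rangle=\langle G_K,\omega_K\rangle-\langle G_2,\omega_2\rangle .
\end{equation}

\emph{Step 2: a smooth weight.}
Let $g(u,v)=(u+v)/(2\sqrt{uv})$, and take
\[
G(w,w')=\frac{\mu(w)\mu(w')}{g(w)+g(w')} .
\]
Since $\mu/g=2\beta$, we have $G(w,w')\le2\beta(w)\mu(w')$ and $G(w,w)=\beta(w)\mu(w)$.

We claim that $f(w)=\mu(w')J(w)-G(w,w')$ is concave for each fixed $w'$. By homogeneity it suffices to check this on the line $w=(u,1)$. Put $u=e^s$, so that $g=\cosh(s/2)$, and let $\kappa(s)=1/(g+g(w'))$. Then
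\[
u^2\partial_u^2J=-\frac{u}{u+1}=-\frac{\sqrt u}{2g},
\qquad
u^2\partial_u^2\bigl(\sqrt u\,\kappa\bigr)=\sqrt u\,\bigl(\kappa_{ss}-\kappa/4\bigr).
\]
Because $g_{ss}=g/4$, we have $\kappa_{ss}=2g_s^2\kappa^3-g\kappa^2/4\ge-1/(4g)$. Also $\kappa\le1/g$. Hence
\[
u^2\partial_u^2f=\mu(w')\sqrt u\,\Bigl(-\frac1{2g}+\frac\kappa4-\kappa_{ss}\Bigr)\le0,
\]
which proves the claim. So $f$ is superadditive, that is,
\[
G(w_t(x),w')-\sum_{e\ni x}G(w_t(e),w')\le\mu(w')\Delta_t(x).
\]
Apply this in each argument of the symmetric function $G$ in turn, and use $\sum_{e\ni x}\mu(w_t(e))\le\mu_t(x)$. The result is
\[
\Gamma^G_t(x,x')\le\mu_t(x')\Delta_t(x)+\mu_t(x)\Delta_t(x').
\]
Lemma~\ref{lem:super} gives $\sum_{x'}\mu_t(x')\omega_t(x,x')\le1$ for every $x$. Therefore $\langle\Gamma^G_t,\omega_t\rangle\le2\sum_x\Delta_t(x)$ and $\langle G_2,\omega_2\rangle\le2\sum_x\beta_2(x)\le2J_*$. Now \eqref{eq:balance} and Lemma~\ref{lem:budget} yield
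\begin{equation}
\label{eq:zeta}
\sum_{t=2}^{K-1}\langle G_t,\zeta_t\rangle\le4J_* .
\end{equation}
All terms are nonnegative. Keeping those with $x=x'$ and applying \eqref{eq:diag} proves \eqref{eq:zvar}.

\emph{Step 3: a weight with a corner.}
Write $\underline w$ for the smaller coordinate of $w$, and take
\[
\widetilde G(w,w')=\min\{\mu(w')\,\underline w,\ \mu(w)\,\underline w'\}.
\]
This function is concave in each argument, so $\Gamma^{\widetilde G}_t\ge0$. Since $\underline w\le\mu(w)/g(w)$, we also have $\widetilde G\le2G$. By \eqref{eq:mass} and Lemma~\ref{lem:super}, $\langle\widetilde G_K,\omega_K\rangle\le J_*$. Thus \eqref{eq:balance} for $\widetilde G$, together with \eqref{eq:zeta}, gives
\begin{equation}
\label{eq:corner}
\sum_{t=3}^K\langle\Gamma^{\widetilde G}_t,\omega_t\rangle\le9J_* .
\end{equation}
Use the notation $\alpha,\ell,q,q'$ from the proof of Lemma~\ref{lem:budget}, and suppose that $\ell\le\alpha$. Then $\widetilde G_t(x,x)=\mu_t(x)\ell$. By superadditivity in the second argument,
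\[
\sum_{e,e'\ni x}\widetilde G(w_t(e),w_t(e'))\le\sum_{e\ni x}\widetilde G(w_t(e),w_t(x))\le\mu_t(x)\,\ell\sum_{e\ni x}\min\{q'_e,\sqrt{q_eq'_e}\}.
\]
When $q'_e\ge q_e$, we have $q'_e-\sqrt{q_eq'_e}\ge(q'_e-q_e)/2$. It follows that
\[
\Gamma^{\widetilde G}_t(x,x)\ge\tfrac14\mu_t(x)\,\ell\,\|q-q'\|_1\ge\tfrac14\mu_t(x)\beta_t(x)\|q-q'\|_1 .
\]
If $\alpha\le\ell$, exchange $(\alpha,q)$ and $(\ell,q')$ to reach the same final bound. The diagonal terms of \eqref{eq:corner} now give \eqref{eq:Avar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $e=\{x,y\}$ with $x\in V_t$, put
\[
\chi_t(e)=\frac{P^{t-1}_e}{P^{t-1}_e+P^t_e}=\frac{\beta_t(x)}{\alpha(x)}\le\beta_t(x).
\]
Let $3\le t\le K-1$. We have $Z_t=\mu_t(x)z_t(x)\sqrt{A_tA_{t-2}}$ on $e$, so Lemma~\ref{lem:super} gives
\[
|Z_{t+1}-Z_t|\le\mu_t(x)A_t\,|z_{t+1}(y)-z_t(x)|+\mu_t(x)z_t(x)\,|A_t-A_{t-2}| .
\]
By Lemma~\ref{lem:first},
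\begin{equation}
\label{eq:main-term}
\sum_{t=3}^{K-1}\|\chi_t(Z_{t+1}-Z_t)\|_1\le44J_* .
\end{equation}

Next let $E_t=|\chi_t+\chi_{t-1}-1|\,Z_t$. On each edge,
\[
|\chi_t+\chi_{t-1}-1|=\chi_t\,\frac{|P^t-P^{t-2}|}{P^{t-2}+P^{t-1}}\le\min\Bigl\{1,\ \chi_t\frac{|A_t-A_{t-2}|}{A_{t-2}}\Bigr\}.
\]
If $A_t\le4A_{t-2}$, this gives $E_t\le2\beta_t\mu_tz_t|A_t-A_{t-2}|$. Otherwise \eqref{eq:density} gives $F_{t-2}\le2\beta_tA_{t-2}\le2d_t$, and then
\[
E_t\le Z_t\le2F_{t-2}+\tfrac14\bigl(\sqrt{F_t}-\sqrt{F_{t-2}}\bigr)^2\le4d_t+\tfrac14\bigl(\sqrt{F_t}-\sqrt{F_{t-2}}\bigr)^2 .
\]
By \eqref{eq:Avar} and Lemmas~\ref{lem:budget} and~\ref{lem:energy},
\begin{equation}
\label{eq:error-term}
\sum_{t=3}^{K-1}\|E_t\|_1\le(72+4+87)J_*=163J_* .
\end{equation}

Summation by parts gives
\[
\sum_{t=3}^{K-1}(-1)^t(\chi_t+\chi_{t-1})Z_t=\sum_{t=3}^{K-2}(-1)^t\chi_t(Z_t-Z_{t+1})+(-1)^{K-1}\chi_{K-1}Z_{K-1}-\chi_2Z_3 .
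\]
Since $\|Z_t\|_1\le1$, the bounds \eqref{eq:main-term} and \eqref{eq:error-term} imply $\|\sum_{t=3}^{K-1}(-1)^tZ_t\|_1\le207J_*+2$.

Now $\frac12(F_t+F_{t-2})=Z_t+\frac12(\sqrt{F_t}-\sqrt{F_{t-2}})^2$, and the last terms have total mass at most $174J_*$. The sum $\sum_{t=3}^{K-1}(-1)^t\frac12(F_t+F_{t-2})$ differs from $\sum_{t=1}^K(-1)^tF_t$ by boundary terms of total mass at most $3$. Altogether
\[
\Bigl\|\sum_{t=1}^K(-1)^tF_t\Bigr\|_1\le381J_*+5\le385J_* .
\]
Taking $p_K$ to be a point mass in Proposition~\ref{prop:current} bounds $\dot\phi_K$. Finally $\log P^K_{xy}=S_{xy}+\phi_K(x)+\phi_{K-1}(y)$ gives $\Lambda\le1+770J_*\le800J_*$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

All budgets in this appendix equal one. A full cycle acts on the column potential by
\[
\mathcal T_S(v)=v-\log c(v),
\qquad
c_j(v)=\sum_{i\sim j}\frac{e^{S_{ij}+v_j}}{\sum_{j'\sim i}e^{S_{ij'}+v_{j'}}}.
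\]
Its Jacobian in $v$ is row-stochastic. Hence $\mathcal T_S$ is monotone, commutes with adding constants, and is nonexpansive in the maximum norm. We use three elementary facts.

\begin{enumerate}[leftmargin=2.5em,label=(R\arabic*)]
\item\label{R:pad} \emph{Padding.} If a construction uses fewer than $m$ rows and fewer than $n$ columns, the remaining ones can be put in a separate complete block. This does not affect the iteration on the original block.
\item\label{R:dense} \emph{Filling the mask.} For fixed $K$, the plan $P^K$ is a smooth function of $P^0$ near any nonnegative matrix without a zero row or column. Let the scores outside $\Omega$ tend to $-\infty$, with $\dot S=0$ there. Then $P^K$ and $\dot P^K$ converge to their masked values. Lower bounds for a mask therefore hold for the full mask.
\item\label{R:one} \emph{A trivial bound.} On a full mask with $n\ge2$, take $K=1$ and $S=0$. Give each row of $\dot S$ exactly $\lfloor n/2\rfloor$ entries $+1$, as many entries $-1$, and zero elsewhere. Then $\dot P^1\oslash P^1=\dot S$. So $\Lambda_{m,n}\ge1$, and $\|\dot P^1\|_1/\|P^1\|_1\ge2/3$.
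\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:transient}]
The upper bound follows from Theorem~\ref{thm:upper}, since $J(n,n)=2n\log2$.

For the lower bound, let $k\ge3$ and take columns $\sU_j,\sW_j$ for $j\in\mathbb Z/k\mathbb Z$. For each $j$, take a \emph{link row} adjacent to $\sU_j,\sU_{j+1}$, a \emph{transit row} adjacent to $\sW_j,\sU_j$, and four rows adjacent only to $\sW_j$. The edge from a transit row to $\sU_j$ has score $-L$. All other scores are zero.

By symmetry, after $r$ cycles the potentials take one value $v_\sU$ on $\sU$ and one value $v_\sW$ on $\sW$. Put $\lambda_r=v_\sU-v_\sW-L$. In $P^{2r+1}$, each transit row sends $q_r=1/(1+e^{-\lambda_r})$ to $\sU$. The column loads are $1+q_r$ on $\sU$ and $5-q_r$ on $\sW$, so
\[
\lambda_0=-L,\qquad\lambda_{r+1}-\lambda_r=\log\frac{5-q_r}{1+q_r}\in[\log2,\log5].
\]
Let $R$ be the first index with $e^{\lambda_R}\ge1/50$. Then $R\to\infty$ as $L\to\infty$. For large $L$ we have $e^{\lambda_R}\le1/10$ and $\sum_{r<R}q_r\le1/25$.

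Put $f_j=\frac k{2\pi}\cos(2\pi j/k)$. Let $\dot S=f_j-f_{j+1}$ on the edge from link row $j$ to $\sU_{j+1}$, and $\dot S=0$ elsewhere. Then $\|\dot S\|_\infty\le1$. We have $\frac14(2f_j-f_{j-1}-f_{j+1})=\gamma f_j$ with $\gamma=\sin^2(\pi/k)$. Differentiating $\mathcal T_S$ shows by induction that, after $r$ cycles, $\dot v_{\sU_j}=(1+Y_r)f_j$ and $\dot v_{\sW_j}=Y'_rf_j$. Here $Y_0=-1$, $Y'_0=0$ and, with $D_r=1+Y_r-Y'_r$,
\[
Y_{r+1}=Y_r-\frac{\gamma Y_r+q_r(1-q_r)D_r}{1+q_r},
\qquad
Y'_{r+1}=Y'_r+\frac{q_r(1-q_r)D_r}{5-q_r}.
\]
Consequently
\[
|D_r-1|\le(1-\gamma/2)^r+2\sum_{r'<r}q_{r'}|D_{r'}| .
\]
Induction gives $|D_r|\le3$ for $r\le R$, and hence $D_R\ge1/2$ for large $L$.

At depth $K=2R+1$, the derivative of the plan on the edge from transit row $j$ to $\sU_j$ is $q_R(1-q_R)D_Rf_j$. We have $q_R(1-q_R)\ge1/53$ and $1-q_R\ge10/11$. Also $\sum_j|f_j|\ge k^2/(4\pi)$, because $|\cos|\ge\cos^2$. Therefore
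\begin{equation}
\label{eq:ring}
\|\dot P^K\|_1\ge\frac{k^2}{424\pi},
\qquad
\|\dot P^K\oslash P^K\|_\infty\ge\frac k{14}.
\end{equation}
The construction has $6k$ rows and $2k$ columns. For $n\ge19$, take $k=\lfloor(n-1)/6\rfloor$ and apply \ref{R:pad} and \ref{R:dense}, noting that $\|P^K\|_1=n$. For smaller $n$, use \ref{R:one}.
\end{proof}

The next lemma is a verification form of the cold limit of \citet{wang2026}.

\begin{lemma}[Following a piecewise linear path]
\label{lem:track}
Let $x:[0,t_*]\to\mathbb R^n$ be continuous, with finitely many affine pieces. Suppose that each piece has a row-stochastic matrix $R$ on $\Omega$, with positive column sums $c$, such that throughout the piece:
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item $R_{ij}>0$ only if $j$ maximizes $S_{ij}+x_j(t)$ among the neighbors of $i$;
\item the slope of $x$ is $-\log c$.
\end{enumerate}
Then $L^{-1}\mathcal T_{LS}^{\lfloor Lt_*\rfloor}(Lx(0))\to x(t_*)$ as $L\to\infty$.
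\end{lemma}

\begin{proof}
Fix a piece and $\epsilon>0$. By (i), the maximum in each row is affine on the piece. The gap between that maximum and the value of any edge is then affine and nonnegative. So it either vanishes identically or is positive in the interior. Let $E$ be the set of edges whose gap vanishes identically.

Perturb $R$ to a row-stochastic matrix that is positive exactly on $E$ and has column sums $c'$ with $\|\log c'-\log c\|_\infty\le\epsilon$. The entropy maximizer on $E$ with these row and column sums is positive on $E$. By the Lagrange conditions it has the form $e^{u_i+o_j}$.

For integers $r$ with $r/L$ in the piece, put $\hat v_r=Lx(r/L)+o$. Under the scores $LS$, the loads $c(\hat v_r)$ tend to $c'$, uniformly for $r/L$ in compact subsets of the interior. On the whole piece they are bounded above and below independently of $L$, because every column meets $E$.

Do this on every piece, making either choice at a junction. The defects $\|\mathcal T_{LS}(\hat v_r)-\hat v_{r+1}\|_\infty$ are then bounded independently of $L$, and all but $o(L)$ of them are at most $2\epsilon$. By nonexpansiveness, the final error is at most $2\epsilon t_*L+o(L)$. Let $\epsilon\to0$.
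\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pump}]
\emph{The mask.}
Take columns $X_j$ for $X\in\{\sO,\sW,\sU\}$ and $j\in[k]$. Put $q_r=5N2^{r-1}$ for $r\in[N]$, and let $Q\ge8N2^Ne^{800N}$ be any integer. A \emph{private} row has a single neighbor. The rows are as follows.
\begin{itemize}[leftmargin=1.5em]
\item For each chain $X$ and each $j<k$, there are $4N$ \emph{link rows} adjacent to $X_j$ and $X_{j+1}$. There are $2N$ private rows at $X_1$ and another $2N$ at $X_k$. Each $\sO_j$ has $Q$ further private rows.
\item For each $r$, there are two \emph{lever rows} adjacent to $\sO_1$ and $\sW_1$. One of them is also adjacent to $\sU_k$.
\item For each $r$ and $j$, there are $2q_r$ \emph{bulk rows} adjacent to $\sO_j$ and $\sW_j$. Half of them are also adjacent to $\sU_j$.
\end{itemize}
With the least admissible $Q$, the number of rows is at most $k(Q+14N+10N2^N)\le ke^{810N}$. The freedom to increase $Q$ will give the last sentence of the proposition.

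\emph{The loads.}
All lever and bulk rows start on $\sO$. Round $r$ consists of events $4r-3,\dots,4r$, which move the rows with index $r$ as in Table~\ref{tab:round}. Let $c_X^\nu$ be the number of rows on chain $X$ after event $\nu$, divided by $k$.

The link rows can be split so that every column of $X$ has load $c_X^\nu$. Indeed, an even split gives equal loads if the lever rows are ignored. A chain carries at most $2N$ lever rows, all at one end. Spreading their mass evenly shifts less than $2N$ across each link, which its $4N$ rows can accommodate.

After round $r$, both $c_\sW$ and $c_\sU$ equal $4N+r/k+5N(2^r-1)$. Just before event $4r-1$, both equal $q_r-N+r/k$, which lies in $[0.8q_r,q_r]$. We obtain the following facts.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item At all times $c_\sU\le c_\sW\le3q_N\le e^{-800N}c_\sO$.
\item A move $\sO\to\sW$ multiplies $c_\sW$ by at most $3.5$.
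\item A move $\sW\to\sU$ changes $(c_\sW,c_\sU)$ from $(c+2d,c)$ to $(c+d,c+d)$. Here $d/c\le1/4$ for a lever move, and $d/c\ge1$ for a bulk move.
\end{enumerate}

\emph{The scores.}
Let event $\nu$ occur at time $\nu$, put $t_*=4N+1$, and define $x_X(t)=-\int_0^t\log c_X$. For $\delta\ge0$, define scores $S^\delta$ as follows.
\begin{itemize}[leftmargin=1.5em]
\item A link row between $X_j$ and $X_{j+1}$ has score $-\delta$ toward $X_{j+1}$.
\item A row that leaves $\sO$ at event $\nu$ has score $x_\sW(\nu)-x_\sO(\nu)$ toward $\sO$. If it has an edge to $\sU$, that edge has score $x_\sW(\nu+1)-x_\sU(\nu+1)$, increased by $\delta$ for a lever row.
\end{itemize}
All other scores are zero. Thus $\|S^\delta-S^0\|_\infty=\delta$.

\emph{The perturbed path.}
Move event $\nu$ to time $\nu+\delta\rho_\nu$, with $\rho_\nu$ chosen below, and define $x^\delta_X$ by the same integral. Give column $X_j$ the potential $x_X^\delta(t)+\delta j$. After event $\nu$, the function $x^\delta_X$ equals the corresponding affine piece of $x_X$ plus a constant $\delta y_X^\nu$. Continuity gives
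\[
y^0=0,\qquad y_X^\nu=y_X^{\nu-1}+\rho_\nu\log(c_X^\nu/c_X^{\nu-1}).
\]
The rows that move from $X$ to $X'$ at event $\nu$ are indifferent between their two columns at the event time if
\[
\rho_\nu=\frac{y_X^{\nu-1}-y_{X'}^{\nu-1}-\sigma_\nu}{\log(c_X^{\nu-1}/c_{X'}^{\nu-1})},
\]
where $\sigma_\nu=k$ for the moves $\sW_1\to\sU_k$ of lever rows, and $\sigma_\nu=0$ otherwise. The denominators are positive, so these equations define $\rho$ and $y$ independently of $\delta$. Fix $\delta>0$ small enough that the events stay in order inside $(0,t_*)$.

This path satisfies the hypotheses of Lemma~\ref{lem:track} for $S^\delta$. Link rows are always indifferent between their two columns. By (a), $x^\delta_\sW-x^\delta_\sO$ is increasing and $x^\delta_\sU-x^\delta_\sW$ is nondecreasing. So each moving row is assigned to a maximizing column before, between and after its moves. The slopes are correct by construction. The same holds for the unperturbed path and $S^0$.

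\emph{The gain.}
Let $\theta(u)=\log(1+u)/\log(1+2u)\in(0,1)$ for $u>0$. For $\vartheta\in(0,1)$, the function $(1+2u)^\vartheta-1-u$ is concave and vanishes at $0$. Hence $\{u:\theta(u)\le\vartheta\}$ is an initial interval, and $\theta$ is nondecreasing. By (c), a move $\sW\to\sU$ acts by
\[
y_\sU\mapsto y_\sU+\theta\,(y_\sW-y_\sU-\sigma_\nu),
\qquad
y_\sW\mapsto y_\sW-(1-\theta)(y_\sW-y_\sU-\sigma_\nu),
\qquad\theta=\theta(d/c).
\]
A move $\sO\to\sW$ acts by
\[
y_\sW\mapsto y_\sW+\epsilon_1(y_\sO-y_\sW),
\qquad
y_\sO\mapsto y_\sO-\epsilon_2(y_\sO-y_\sW),
\]
where $0\le\epsilon_2\le\epsilon_1\le\log(3.5)/(800N)\le1/(400N)$ by (a) and (b).

Every one of these maps has a row-stochastic linear part. Only $N$ of them have a constant term, and its norm is at most $k$. Hence $\|y^\nu\|_\infty\le Nk$ throughout. Each of the $2N$ moves $\sO\to\sW$ therefore changes $y$ by at most $k/200$. By nonexpansiveness, deleting these updates changes the final vector $y$ by at most $Nk/100$.

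With these updates deleted, $y_\sO$ stays at zero, and every round starts and ends with $y_\sW=y_\sU$. The lever move lowers $y_\sU$ by at most $\theta(1/4)k$ and leaves $y_\sW-y_\sU=k$. The bulk move then raises $y_\sU$ by at least $\theta(1)k$. The gain per round is at least
\[
\Bigl(\frac{\log2}{\log3}-\frac{\log(5/4)}{\log(3/2)}\Bigr)k>0.08k .
\]
Restoring the deleted updates, we conclude that $y^{4N}_\sW-y^{4N}_\sO\ge0.06Nk$.

\emph{Return to the iteration.}
Run $\lfloor Lt_*\rfloor$ cycles from the zero potential, once with scores $LS^0$ and once with $LS^\delta$. Lemma~\ref{lem:track} describes the second run when it starts from the potentials $L\delta j$ instead. These lie in $[0,L\delta k]$, so by monotonicity the change of start alters $v_{\sW_1}-v_{\sO_1}$ by at most $L\delta k$. The final values of $v_{\sW_1}-v_{\sO_1}$ in the two runs thus differ by at least $L\delta(0.06N-1)k-o(L)$.

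Now perform one more row normalization. The scores of a lever row toward $\sO_1$ and $\sW_1$ are the same in both runs. So the logarithm of one of these two entries differs between the runs by at least half of the amount above. Divide by $\|LS^\delta-LS^0\|_\infty=L\delta$ and let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $m\ge n$, the standard binomial estimates give
\[
n\log(1+m/n)\le\log\binom{m+n}n\le J(m,n)\le n\log(1+m/n)+n .
\]
All four quantities are comparable. The upper bound now follows from Theorem~\ref{thm:upper} and the symmetry of $J$.

For the lower bound we may assume $m\ge n$. Indeed, $S\mapsto\log P^2$ is $4$-Lipschitz, and the $n\times m$ iteration started from $(P^2)^\top$ has $t$-th iterate $(P^{t+1})^\top$ for $t\ge1$. Together with \ref{R:one}, which covers depth one, this gives $\Lambda_{m,n}\le4\Lambda_{n,m}$.

Put $N=\lfloor\log(m/n)/810\rfloor$, and suppose first that $N\ge34$. Apply Proposition~\ref{prop:pump} with $k=\max\{1,\lfloor(n-1)/3\rfloor\}\ge n/6$. The pump has fewer than $m$ rows. If $n=3$, attach the unused rows to $\sO_1$. If $n>3$, use \ref{R:pad}. By \ref{R:dense}, $\Lambda_{m,n}\ge0.015Nk$, which has the required order.

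If $N<34$, then $m/n$ is bounded by an absolute constant, and a lower bound of order $n$ suffices. For $n\ge19$, it follows from \eqref{eq:ring} with $k=\lfloor(n-1)/6\rfloor$, using \ref{R:pad} and \ref{R:dense}. For $n<19$, it follows from \ref{R:one}.
\end{proof}

\end{document}
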